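# Offline Clustering of Linear Bandits: A Short Proof and the Limits of the Noise–Bias Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Off-C²LUB algorithm of Liu et al. serves a test user by pooling the offline data of users with nearby estimated preferences. Their main theorem bounds its suboptimality by a noise term plus a bias term. We give a short, self-contained proof with explicit constants, for the same algorithm, parameter conditions and success probability. The proof needs no description of the neighbor sets, no decomposition into clusters, and no confidence interval except that of the test user.

One qualification is unavoidable. The last step of the original proof absorbs powers of the number of users into $\tilde O$. Under that convention we obtain the theorem in full. If $\tilde O$ may hide only logarithms of the number of users, the theorem is false. Two examples show this, and each attains a correction term in our bound.

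## 1 Introduction

Clustering of bandits [3] speeds up learning by sharing data among users with similar preferences. Liu et al. [1] introduced an offline version, in which every user comes with a fixed log. Their algorithm Off-C²LUB compares ridge estimates against a threshold $\hat\gamma$, pools the data of the resulting neighborhood $V$ of the test user, and acts pessimistically. Their main result [1, Theorem 4.4] states that, with probability at least $1-2\delta$,

$$
\mathrm{SubOpt}\le \tilde O\left(\sqrt{\frac{d}{\tilde\lambda_aN_V}}+\frac{\eta_W\hat\gamma}{\tilde\lambda_a}\right). \tag{1}
$$

Here $N_V$ counts the pooled samples, $\eta_W$ is the share contributed by other clusters, and $\tilde\lambda_a$ measures coverage of $\mathbb R^d$.

The proof in [1] first characterizes the homogeneous and heterogeneous neighbors. It then expands the pooled estimator into one ridge estimator per true cluster and applies imported concentration bounds. Up to logarithms, it arrives at

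$$
\mathrm{SubOpt}\le \tilde O\left(\sqrt{\frac{d+\lambda|V|}{\tilde\lambda_aN_V}}+\frac{\lambda U}{\tilde\lambda_aN_V}+\frac{\eta_W\hat\gamma}{\tilde\lambda_a}\right), \tag{2}
$$

where $U$ is the number of users and $\lambda$ is the ridge parameter [1, Appendix C.2].

Two points in that argument need care. First, the passage from (2) to (1) treats $\lambda|V|$ and $\lambda U$ as constants. Second, a martingale inequality is applied to the samples of $V$, although **$V$ is selected using the noise in those same samples**.

Our simplification comes from the connection test itself. The test already places each neighbor's *estimate* within $\hat\gamma$ of the test user's *true* vector. For a heterogeneous neighbor, this is all we need to know about its rewards. Its cluster, true vector and noise need not be considered.

**Contributions.** (i) Theorem 2 is an explicit bound for Off-C²LUB that accounts for the selection of $V$. It follows from one identity and two short concentration lemmas, both proved here. The only non-elementary result we quote is the Golden–Thompson inequality.

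(ii) Corollary 3 derives (1) and (2) in the senses listed in Table 1.

(iii) Theorem 4 shows that (1) cannot hold with only logarithmic dependence on $U$.

*Table 1: Status of the main theorem of [1].*

| Form of the claim | Status |
|---|---|
| (1), with $U$ absorbed as in the original proof | Proved |
| (2), for any fixed $\lambda>0$, hiding only logarithms of $U$ | Proved |
| (1), hiding only logarithms of $U$ | False, and corrected by Theorem 2 |

## 2 Related Works

**Clustering of Bandits.** Graph-based clustering of users begins with Gentile et al. [3]. Wang et al. [4] pool over one-hop neighbors and introduce the smoothed regularity parameter. The first step of our Lemma 5, which takes a minimum over the candidate actions, comes from these two papers. The closest work is [1], to which the model, the algorithm and the noise–bias form of the bound are due. We know of no other proof of its main theorem. The follow-up [2] treats pairwise feedback, with a bias term that scales as the square root of the heterogeneous share.

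**Concentration and Data-Dependent Selection.** Our probabilistic tools are standard. Lemma 1 combines the method of mixtures [5, 6] with a complexity-weighted union bound, as in model selection [7]. Lemma 5 is a matrix Chernoff bound for adapted sequences [9], proved by the method of Ahlswede and Winter [8]. Controlling an estimator through a comparison test that it has passed is familiar from Lepskii's method [10]. Marienwald et al. [11] study testing followed by averaging in mean estimation, and give a separate analysis for the case where both steps use the same data.

## 3 Problem Formulation

We use the model of [1]. Each of $U$ users has an unknown vector $\theta_v\in\mathbb R^d$, and users with equal vectors form a cluster. The log of user $v$ has a fixed length $N_v\ge1$. It consists of actions $a_v^i$ and rewards $r_v^i=\theta_v^\top a_v^i+\varepsilon_v^i$. For a set $T$ of users, write $N_T=\sum_{v\in T}N_v$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_M^2=x^\top Mx$.

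**Assumption 1 (Action Regularity).** Every logged action is chosen among at most $S$ fresh independent draws from a distribution $\rho$ on the unit ball. The matrix $\mathbb E_\rho[aa^\top]$ has least eigenvalue $\lambda_a>0$. For each unit vector $x$, the variable $(x^\top a)^2$ has sub-Gaussian tails under $\rho$ with variance parameter $\sigma^2$. The algorithm is given

$$
\tilde\lambda_a=\int_0^{\lambda_a}\Big(1-e^{-(\lambda_a-t)^2/(2\sigma^2)}\Big)^S\,dt\in(0,1].
$$

**Remark (Conventions).** We spell out conventions on which the proofs in [1] also rely. Preference vectors and test actions have norm at most $1$. Samples are generated sequentially, and an action may depend on the past and on the current candidates. Given the past and the action, the noise satisfies $\mathbb E\,e^{s\varepsilon}\le e^{s^2/2}$ for all real $s$. Maxima over the test action set $\mathcal A$ are attained.

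Fix a test user $u$ and put $\theta=\theta_u$. If $a^*$ maximizes $\theta^\top a$ over $\mathcal A$ and the algorithm outputs $\hat a$, then

$$
\mathrm{SubOpt}=\theta^\top(a^*-\hat a)\le2 .
$$

## 4 Analysis for General Cases: Off-C²LUB

### 4.1 The Algorithm

**Input and Initialization.** The parameters are $\alpha\ge1$, $\lambda>0$, $\delta\in(0,1)$ and $\hat\gamma\ge0$. Set $L=\log(2U/\delta)$ and $N_{\min}=16\tilde\lambda_a^{-2}\log\big(8Ud/(\tilde\lambda_a^2\delta)\big)$. For each user let

$$
M_v=\lambda I+\sum_i a_v^i(a_v^i)^\top,\qquad b_v=\sum_i r_v^ia_v^i,\qquad \hat\theta_v=M_v^{-1}b_v .
$$

For a nonempty set $T$, let $M_T=\sum_{v\in T}M_v$ and $b_T=\sum_{v\in T}b_v$, and define

$$
\ell_T=\log\Big(1+\frac{N_T}{\lambda|T|d}\Big),\qquad \beta_T=\sqrt{d\ell_T+2L}+\sqrt\lambda,\qquad \mathrm{CI}_v=\frac{\beta_{\{v\}}}{\sqrt{\tilde\lambda_aN_v/2}} .
$$

**Cluster Phase.** The neighborhood $V$ consists of $u$ and every $v$ with

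$$
\|\hat\theta_v-\hat\theta_u\|<\hat\gamma-\alpha(\mathrm{CI}_u+\mathrm{CI}_v)\quad\text{and}\quad \min\{N_u,N_v\}\ge N_{\min}. \tag{3}
$$

**Decision Phase.** With $\tilde\theta=M_V^{-1}b_V$, the output $\hat a$ maximizes $\tilde\theta^\top a-\beta_V\|a\|_{M_V^{-1}}$ over $\mathcal A$.

### 4.2 Upper Bound for Off-C²LUB

Proofs of the results below are in Appendix A. As in [1], split $V$ into its homogeneous and heterogeneous parts:

$$
R=\{v\in V:\theta_v=\theta\},\qquad W=V\setminus R,\qquad \eta_W=\frac{\lambda|W|+N_W}{\lambda|V|+N_V}.
$$

The parameter conditions of [1, Theorem 4.4] are

$$
\lambda\le d\log\Big(1+\frac{\min_vN_v}{\lambda d}\Big)+2L,\qquad \delta\le\frac{2U}{1+\max_vN_v/(\lambda d)}. \tag{4}
$$

We use only two consequences of them: $\ell_T\le L$ for every $T$, and $\lambda\le(d+2)L$.

**Definition 1 (Selection Cost).** A *threshold set* is a set $\{u\}\cup\{v:\theta_v=\theta,\ N_v\ge m\}$ with $m\in[0,\infty]$. The *selection cost* $k(T)$ is the least number of insertions and deletions that turn some threshold set into $T$.

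There are at most $U$ threshold sets, and they are deterministic. One of them is $\{u\}$, so $k(R)\le|R|-1$.

**Lemma 1 (Noise of Every Set).** Let $z_T=\sum_{v\in T}\sum_i\varepsilon_v^ia_v^i$. With probability at least $1-\delta$, all nonempty sets $T$ of users satisfy

$$
\|z_T\|_{M_T^{-1}}^2\le d\ell_T+2\big(k(T)+1\big)L .
$$

**Theorem 2 (Upper Bound).** Under Assumption 1 and (4), with probability at least $1-2\delta$,

$$
\mathrm{SubOpt}\le 6\sqrt{\frac{(d+2k+2)L}{\tilde\lambda_aN_V}}+\frac{4\lambda|R|}{\tilde\lambda_aN_V}+\frac{4\eta_W\hat\gamma}{\tilde\lambda_a},\qquad k=k(R). \tag{5}
$$

**Corollary 3 (The Bounds of [1]).** On the event of Theorem 2, the following hold.

(a) Bound (1) holds in the form

$$
\mathrm{SubOpt}\le K\sqrt{\frac{dL}{\tilde\lambda_aN_V}}+\frac{4\eta_W\hat\gamma}{\tilde\lambda_a},\qquad K=6\sqrt{3+\frac{2k}{d}}+3\sqrt{\frac{\lambda|R|}{dL}}\le16\sqrt{|R|}.
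$$

Thus $K$ is bounded in terms of $U$ alone, and it is $\tilde O(1)$ whenever $k+\lambda|R|=\tilde O(d)$.

(b) Bound (2) holds with hidden factor $O\big(\sqrt{L\max\{1,1/\lambda\}}\big)$. If $k=0$, the factor is $O(\sqrt L)$ for every $\lambda$.

**Remark (Analysis of Theorem 2).** The three terms of (5) are noise, ridge shrinkage and bias. The shrinkage grows with $|R|$ because the algorithm adds one regularizer for each pooled user. The event on which (5) holds does not depend on $\hat\gamma$, $\alpha$ or $\mathcal A$. The theorem therefore also covers thresholds chosen from the data, including both policies of [1, Section 4.3].

**Remark (Interpretation of $k$).** The formula for $R$ asserted in [1, Lemma 4.2] describes a threshold set, so $k=0$ on every outcome where that formula is correct. We do not assume the formula. It can fail, because noise may admit one homogeneous user and reject another with equally many samples.

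### 4.3 Lower Bounds for Off-C²LUB and Tightness

Compared with (1), bound (5) contains the selection cost and the shrinkage term. Neither can be deleted.

**Theorem 4 (Both Corrections Are Necessary).** Fix $\alpha\ge1$ and $\delta\in(0,1/8)$. For all large $n$ there are two instances satisfying Assumption 1 and (4), with $U=n^2$, all $N_v=n$, and $\tilde\lambda_a$ independent of $n$. In each, with probability at least $1/4$, we have $W=\emptyset$, $N_V\ge n^3/100$, and the respective conclusion below.

(a) *Selection.* Here $d=1$, $\lambda=1/n$, and $\hat\gamma$ equals the true gap between clusters. The suboptimality is $1/(2\sqrt n)$.

(b) *Shrinkage.* Here $d=2$, $\lambda=1$ and $k=0$. The suboptimality is $1/(2n)$.

**Remark (Comparison Between Upper and Lower Bounds).** If only logarithms are hidden, (1) predicts $\tilde O(n^{-3/2})$ in both instances. Since $1/4>2\delta$, that reading of (1) is false. Instance (a) also refutes the same reading of the known-gap bound [1, Corollary 4.7]. Moreover, (2) predicts $\tilde O(1/n)$ there, so some dependence on $1/\lambda$ is needed in Corollary 3(b).

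Bound (5) gives $\tilde O(n^{-1/2})$ in (a) and $\tilde O(1/n)$ in (b), which is correct up to logarithms. It would fail in (a) without $k$, and in (b) without the shrinkage term.

## 5 Conclusion

The noise–bias bound for Off-C²LUB follows from a single identity once heterogeneous neighbors are controlled through the test that admitted them. The same argument exposes two costs of pooling many users, selection and repeated regularization, and both occur. A natural next step is to modify the algorithm, for example by sample splitting and a single pooled regularizer, so that (1) holds uniformly in $U$.

## References

[1] J. Liu, Z. Zhang, X. Wang, X. Liu, J. C. S. Lui, M. Hajiesmaili, C. Joe-Wong. Offline clustering of linear bandits: The power of clusters under limited data. arXiv:2505.19043, 2025.

[2] J. Liu, F. Ghaffari, X. Wang, X. Liu, M. Hajiesmaili, C. Joe-Wong. Offline clustering of preference learning with active-data augmentation. arXiv:2510.26301, 2025.

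[3] C. Gentile, S. Li, G. Zappella. Online clustering of bandits. ICML, 2014.

[4] Z. Wang, J. Xie, X. Liu, S. Li, J. C. S. Lui. Online clustering of bandits with misspecified user models. NeurIPS, 2023.

[5] V. H. de la Peña, M. J. Klass, T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32, 2004.

[6] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[7] A. Barron, L. Birgé, P. Massart. Risk bounds for model selection via penalization. *Probability Theory and Related Fields* 113, 1999.

[8] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory* 48, 2002.

[9] J. A. Tropp. User-friendly tail bounds for matrix martingales. Caltech ACM Report 2011-01, 2011.

[10] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 1990.

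[11] H. Marienwald, J.-B. Fermanian, G. Blanchard. High-dimensional multi-task averaging and application to kernel mean embedding. arXiv:2011.06794, 2020.

[12] R. Bhatia. *Matrix Analysis*, Section IX.3. Springer, 1997.

## A Detailed Proofs

### A.1 Proof of Lemma 1

Fix $T$ and let $c=\lambda|T|$. For each $x\in\mathbb R^d$, applying the sub-Gaussian condition one sample at a time gives

$$
\mathbb E\exp\Big(x^\top z_T-\tfrac12x^\top(M_T-cI)x\Big)\le1 .
$$

Integrating over $x\sim\mathcal N(0,c^{-1}I)$ and completing the square yields

$$
\mathbb E\Big[\det(M_T/c)^{-1/2}\exp\big(\tfrac12\|z_T\|^2_{M_T^{-1}}\big)\Big]\le1 .
$$

Since $\operatorname{tr}M_T\le cd+N_T$, the AM–GM inequality gives $\log\det(M_T/c)\le d\ell_T$. By Markov's inequality, the claim fails for $T$ with probability at most $(\delta/2U)^{k(T)+1}$.

At most $U^{j+1}$ sets have $k(T)=j$. The total failure probability is therefore at most $\sum_{j\ge0}(\delta/2)^{j+1}\le\delta$. ∎

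### A.2 Proof of Theorem 2

Let $n_0=8\log(2Ud/\delta)/\tilde\lambda_a$, so that $n_0\le N_{\min}$. Also $n_0\le8dL/\tilde\lambda_a$, because $\log d\le(d-1)\log2\le(d-1)L$. If $N_u<n_0$, then $V=\{u\}$ and the first term of (5) exceeds $6/\sqrt8>2$, so (5) holds.

Otherwise every $v\in V$ has $N_v\ge n_0$. Work on the events of Lemma 1 and Lemma 5 (Appendix B), which hold together with probability at least $1-2\delta$. For $v\in V$ we then have

$$
\tfrac12\tilde\lambda_a(\lambda+N_v)I\preceq M_v\preceq(\lambda+N_v)I .
$$

Hence $M_V\succeq\mu I$, where $\mu=\tfrac12\tilde\lambda_a(\lambda|V|+N_V)$.

**The test controls every neighbor.** Since $M_u(\hat\theta_u-\theta)=z_{\{u\}}-\lambda\theta$ and $k(\{u\})=0$,

$$
\|\hat\theta_u-\theta\|_{M_u}\le\|z_{\{u\}}\|_{M_u^{-1}}+\sqrt\lambda\le\beta_{\{u\}} .
$$

Thus $\|\hat\theta_u-\theta\|\le\mathrm{CI}_u$. By (3) and $\alpha\ge1$, it follows that $\|\hat\theta_v-\theta\|\le\hat\gamma$ for all $v\in W$.

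**The pooled error.** Summing $b_v-M_v\theta$ over $R$ and over $W$ gives

$$
M_V(\tilde\theta-\theta)=z_R-\lambda|R|\theta+\sum_{v\in W}M_v(\hat\theta_v-\theta). \tag{6}
$$

Put $B=\sqrt{(d+2k+2)L}$. As $M_V\succeq M_R$, Lemma 1 gives $\|z_R\|_{M_V^{-1}}\le\|z_R\|_{M_R^{-1}}\le B$. Multiplying (6) by $M_V^{-1}$ and taking norms, we get

$$
\|\tilde\theta-\theta\|\le\frac{B}{\sqrt\mu}+\frac{\lambda|R|}{\mu}+\frac{(\lambda|W|+N_W)\hat\gamma}{\mu}.
$$

The last term equals $2\eta_W\hat\gamma/\tilde\lambda_a$.

**The decision.** By (4), $\beta_V\le2B$. The choice of $\hat a$ therefore gives $\tilde\theta^\top(a^*-\hat a)\le\beta_V\|a^*\|_{M_V^{-1}}\le2B/\sqrt\mu$. Consequently

$$
\mathrm{SubOpt}\le2\|\tilde\theta-\theta\|+\frac{2B}{\sqrt\mu}\le\frac{4B}{\sqrt\mu}+\frac{2\lambda|R|}{\mu}+\frac{4\eta_W\hat\gamma}{\tilde\lambda_a}.
$$

Since $\mu\ge\tilde\lambda_aN_V/2$ and $4\sqrt2<6$, this proves (5). ∎

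### A.3 Proof of Corollary 3

(a) Let $x=\lambda|R|/(\tilde\lambda_aN_V)$. Because $\mathrm{SubOpt}\le2$, the term $4x$ in (5) may be replaced by $\min\{2,4x\}\le3\sqrt x$. Together with $d+2\le3d$, this gives the stated $K$. Finally, $k\le|R|-1$ and $\lambda\le3dL$ give $K\le9\sqrt{3|R|}\le16\sqrt{|R|}$.

(b) In (5), use $|R|\le U$ and $d+2k+2\le d+2|V|\le\max\{1,2/\lambda\}(d+\lambda|V|)$. If $k=0$, use $d+2\le3d$ instead. ∎

### A.4 Proof of Theorem 4

In both instances take $S=1$ and $\sigma=1$. This $\sigma$ is valid by Hoeffding's lemma, since $(x^\top a)^2\in[0,1]$. With $U=n^2$, $N_v=n$ and $\lambda\in\{1/n,1\}$, the conditions (4) hold. For large $n$ we have $n\ge N_{\min}$. All users share one radius $\mathrm{CI}=\Theta\big(\sqrt{\log n/n}\big)$.

**Proof of (a).** Let $\rho$ be uniform on $\{-1,1\}$, let the noise be independent standard Gaussian, and let $\mathcal A=\{-1,1\}$. Set

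$$
\theta=\frac1{4\sqrt n},\qquad s=\frac{\sqrt n}{n+\lambda},\qquad \hat\gamma=2\alpha\,\mathrm{CI}+\frac s4 .
$$

One user $w\ne u$ has preference $\theta+\hat\gamma$, which is at most $1$ for large $n$. All other users have preference $\theta$.

The variables $\xi_v=n^{-1/2}\sum_i\varepsilon_v^ia_v^i$ are independent standard Gaussians, and $\hat\theta_v=s(\sqrt n\,\theta_v+\xi_v)$. By (3), a user $v\ne w$ lies in $V$ exactly when $|\xi_v-\xi_u|<1/4$. User $w$ lies in $V$ exactly when $|\sqrt n\hat\gamma+\xi_w-\xi_u|<1/4$. The latter has probability $o(1)$, because $\sqrt n\hat\gamma\to\infty$.

The event $\xi_u\in[-2,-1/2]$ has probability greater than $0.28$. Given any such value of $\xi_u$, the users $v\notin\{u,w\}$ join $V$ independently. Each does so with probability at least $\varphi(9/4)/2>0.015$, where $\varphi$ is the standard Gaussian density. By Chebyshev's inequality, $|V|\ge n^2/100$ with conditional probability $1-o(1)$, uniformly in that value.

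For large $n$, the following therefore hold together with probability at least $1/4$:

$$
\xi_u\le-\tfrac12,\qquad W=\emptyset,\qquad N_V\ge n^3/100 .
$$

On this event every $v\in V$ has $\xi_v<-1/4$, and so $\hat\theta_v<0$. All $M_v$ equal $n+\lambda$, so $\tilde\theta$ is the average of these estimates and is negative. The two actions carry the same penalty, so the algorithm outputs $-1$. Its suboptimality is $2\theta=1/(2\sqrt n)$.

**Proof of (b).** Let $\rho$ give masses $p_1=2/3$ and $p_2=1/3$ to the basis vectors $e_1$ and $e_2$. Give every user the vector $\theta=(1/2,1/2)$ and noiseless rewards. Take $\hat\gamma=2$ and $\mathcal A=\{(1-1/n)e_1,\ e_2\}$.

All estimates lie in $[0,1/2]^2$, so for large $n$ every user passes (3). Thus $W=\emptyset$, $k=0$ and $N_V=n^3$.

Let $m_j$ count the occurrences of $e_j$ in the data, so that $m_j/n^3\to p_j$ in probability. Then $M_V=\operatorname{diag}(m_1+n^2,\,m_2+n^2)$ and

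$$
2\tilde\theta_j=\frac{m_j}{m_j+n^2}=1-\frac{1/p_j+o_P(1)}{n}.
$$

Both penalties are $O_P(n^{-3/2}\sqrt{\log n})$. The doubled scores of $(1-1/n)e_1$ and $e_2$ are therefore

$$
1-\frac{5/2+o_P(1)}{n}\qquad\text{and}\qquad 1-\frac{3+o_P(1)}{n}.
$$

With probability tending to $1$, the algorithm outputs $(1-1/n)e_1$, whose suboptimality is $1/(2n)$. ∎

## B Technical Lemma

**Lemma 5 (Coverage).** Under Assumption 1, with probability at least $1-\delta$, every user with $N_v\ge8\log(2Ud/\delta)/\tilde\lambda_a$ satisfies

$$
\sum_ia_v^i(a_v^i)^\top\succeq\tfrac12\tilde\lambda_aN_vI .
$$

*Proof.* Fix such a user. Write $a_i=a_v^i$ and $G_i=\sum_{j\le i}a_ja_j^\top$. Let $\mathbb E_i$ denote expectation given everything before the candidates for $a_i$ are drawn.

For a unit vector $x$ and $0\le t<\lambda_a$, a candidate $a$ satisfies $(x^\top a)^2>t$ with probability at least $1-e^{-(\lambda_a-t)^2/(2\sigma^2)}$. If all candidates satisfy this inequality, so does $a_i$. Using independence of the candidates and integrating over $t$, we obtain $\mathbb E_i[a_ia_i^\top]\succeq\tilde\lambda_aI$.

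Let $c=1-1/e$. Convexity gives $e^{-t}\le1-ct$ on $[0,1]$, and hence $\mathbb E_i\,e^{-a_ia_i^\top}\preceq(1-c\tilde\lambda_a)I$. The Golden–Thompson inequality [12] states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for real symmetric $X,Y$. It yields

$$
\mathbb E_i\operatorname{tr}e^{-G_i}\le(1-c\tilde\lambda_a)\operatorname{tr}e^{-G_{i-1}} .
$$

Iterating gives $\mathbb E\operatorname{tr}e^{-G_{N_v}}\le d\,e^{-c\tilde\lambda_aN_v}$. Since $c-1/2>1/8$, Markov's inequality shows that

$$
\mathbb P\Big(\lambda_{\min}(G_{N_v})<\tfrac12\tilde\lambda_aN_v\Big)\le d\,e^{-\tilde\lambda_aN_v/8}\le\frac{\delta}{2U}.
$$

A union bound over the users finishes the proof. ∎
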